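# A short proof of the coding theorem for compound classical-quantum channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the capacity formula for compound classical-quantum channels with a finite input alphabet and a finite-dimensional output. The set of channels is nonempty and otherwise arbitrary. The direct part is proved from scratch, using Gram–Schmidt orthogonalization, Cramer's rule and a scalar Taylor expansion. It yields projective decoders whose maximal error obeys an explicit exponential bound, uniformly over the set. The weak converse follows from the inequalities of Holevo and Fano. As an application, we recover the Ahlswede dichotomy for arbitrarily varying classical-quantum channels with finitely many states.

## 1 Introduction

A code is of limited use if it works only when the noise is known exactly. The compound channel is the basic model of incomplete knowledge: sender and receiver know a set $\mathcal W$ of memoryless channels, and one code has to serve all of them. For channels with classical input and quantum output (cq-channels), the capacity is $\max_p\inf_{W\in\mathcal W}\chi(p,W)$, where $\chi$ is the Holevo information. Bjelaković and Boche [6] proved this for the maximal error. Bjelaković, Boche, Janßen and Nötzel [7, Theorem 1] treated the average error and gave a proof with uniformly exponential error decay, which they applied to arbitrarily varying channels. The purpose of this paper is a simpler proof of their theorem, including the exponential decay.

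The difficulty lies in the direct part, for which the existing proofs use the following tools.

- The proof in [7] combines the Hayashi–Nagaoka operator inequality [13] with a hypothesis test. The test is analyzed by means of representations of the symmetric group, pinching, operator monotonicity and Fannes' inequality. Infinite sets are approximated by nets.
- Hayashi's universal code [12] rests on Schur–Weyl duality, operator monotonicity and the Hayashi–Nagaoka inequality. So does the recent short version with shared randomness by Watanabe, Matsuura and Takagi [20].
- Mosonyi's proof [18], the simplest one known to us, avoids representation theory. It uses the Hayashi–Nagaoka random coding bound, the Araki–Lieb–Thirring inequality and its converse, Rotfel'd's inequality, limits of Rényi divergences, and nets. Cheng [8] has since simplified the random coding bound, which is the first of these ingredients.

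None of these tools is needed here. Our argument has two steps.

First, we construct a code for finitely many channels. Each codeword brings a list of vectors, and its decoding operator projects onto whatever these vectors add to the span of the earlier ones. The codewords are chosen one at a time, so the maximal error is bounded without expurgation.

Second, the $l$-fold tensor powers of all members of $\mathcal W$ lie in a space of dimension polynomial in $l$. A basis of nearly maximal volume, chosen among them, controls the error for the whole set. This replaces the net and its continuity estimates.

Several ingredients are borrowed. The greedy choice of codewords is Feinstein's [11]. Winter carried it over to cq-channels and observed that the decoder can be projective [21, Remark 11]. The closest code construction is that of Farkas [10], who decodes with nested spans of projected typical vectors. He treats finite compound channels by a preliminary measurement that identifies the average output state, a step that depends on how well these states are separated. The truncated eigenvectors in Lemma 1, and the Gram–Schmidt estimate for their span, come from Li's binary hypothesis test [17, Section 3.2]; see [19] for an earlier Gram–Schmidt test. Bases of maximal volume go back to Auerbach and are also known as barycentric spanners [4]. The polynomial dimension of spans of tensor powers has been used in universal compression [16] and composite testing [5].

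Our contribution is the way these ideas are combined. We perform Li's truncation relative to the *sum* of the average output states and apply his estimate to all codewords and all channels at once. The receiver then has nothing to identify, and the bound tolerates the growing number of channels that the basis supplies.

For completeness, we include the standard weak converse and derive the dichotomy of Ahlswede and Blinovsky [3] by the route taken in [7]. No novelty is claimed for these two arguments. The results of [7] on the strong converse, symmetrizability and zero-error capacities are not treated.

## 2 Notation and Conventions

Throughout, $\mathbf X$ is a finite alphabet and $\mathcal H$ is a complex Hilbert space of dimension $d<\infty$. We write $\mathfrak P(\mathbf X)$ for the probability distributions on $\mathbf X$, and $[M]:=\{1,\dots,M\}$. The set of maps from $\mathbf X$ to the states on $\mathcal H$ is $CQ(\mathbf X,\mathcal H)$. For such a map,
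$$W^{\otimes l}(x^l):=W(x_1)\otimes\dots\otimes W(x_l).$$
Logarithms are natural. A change of base rescales rates and entropies alike.

For self-adjoint $A$, the symbols $\{A\le a\}$ and $\{A>a\}$ denote spectral projections. For each state $\rho$ we fix a decomposition $\rho=\sum\lambda|v\rangle\langle v|$ with orthonormal vectors $v$ and numbers $\lambda>0$. We call the pairs $(\lambda,v)$ the *eigenpairs* of $\rho$.

The von Neumann entropy is $S(\rho):=-\operatorname{tr}(\rho\log\rho)$. The Holevo information is
$$\chi(p,W):=S(\overline W)-\sum_x p(x)S(W(x)),\qquad \overline W:=\sum_x p(x)W(x).$$
It lies in $[0,\log d]$ and is continuous and concave in $p$. In particular, $\inf_{W\in\mathcal W}\chi(p,W)$ is upper semicontinuous in $p$ and attains its maximum.

## 3 Definitions

### 3.1 The compound classical-quantum channel

A compound cq-channel is a nonempty set $\mathcal W\subset CQ(\mathbf X,\mathcal H)$.

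**Definition 1.** An *$(l,M)$-code* consists of words $x_1^l,\dots,x_M^l\in\mathbf X^l$ and operators $D_1,\dots,D_M\ge0$ on $\mathcal H^{\otimes l}$ with $\sum_mD_m\le\mathbb 1$. It is *projective* if the $D_m$ are mutually orthogonal projections. Its errors on $V\in CQ(\mathbf X^l,\mathcal H^{\otimes l})$ are
$$e_m(V):=\operatorname{tr}\big(V(x_m^l)(\mathbb 1-D_m)\big),\qquad \bar e(V):=\frac1M\sum_{m=1}^M e_m(V).$$

**Definition 2.** The capacity $\overline C_C(\mathcal W)$ is the supremum of all $R\ge0$ for which there is a sequence of $(l,M_l)$-codes with
$$\liminf_{l\to\infty}\frac1l\log M_l\ge R\qquad\text{and}\qquad\lim_{l\to\infty}\ \sup_{W\in\mathcal W}\bar e(W^{\otimes l})=0.$$
Replacing $\bar e$ by $\max_m e_m$ defines $C_C(\mathcal W)$. Clearly $C_C(\mathcal W)\le\overline C_C(\mathcal W)$.

### 3.2 The arbitrarily varying classical-quantum channel

An arbitrarily varying cq-channel (AVcqC) is a family $\mathcal A=\{A_s\}_{s\in\mathbf S}\subset CQ(\mathbf X,\mathcal H)$, where $\mathbf S$ is finite and nonempty. We put $A_{s^l}:=A_{s_1}\otimes\dots\otimes A_{s_l}$. The convex hull $\operatorname{conv}(\mathcal A)$ consists of the channels $A_q:=\sum_sq(s)A_s$ with $q\in\mathfrak P(\mathbf S)$.

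**Definition 3.** The deterministic capacity $\overline C_{A,d}(\mathcal A)$ is defined as in Definition 2, with error $\max_{s^l}\bar e(A_{s^l})$. The random capacity $\overline C_{A,r}(\mathcal A)$ is defined in the same way for random variables taking values in the $(l,M_l)$-codes, with error $\max_{s^l}\mathbb E\,\bar e(A_{s^l})$.

## 4 Main Results

The theorem to be proved is the following.

**Theorem 1 (cq compound coding theorem).** For every compound cq-channel $\mathcal W\subset CQ(\mathbf X,\mathcal H)$,
$$\overline C_C(\mathcal W)=C_C(\mathcal W)=\max_{p\in\mathfrak P(\mathbf X)}\ \inf_{W\in\mathcal W}\chi(p,W).$$

We obtain its direct part in a form that holds at every blocklength.

**Theorem 2 (uniform error bound).** Let $\mathcal W\subset CQ(\mathbf X,\mathcal H)$ be a compound cq-channel. Suppose that $p\in\mathfrak P(\mathbf X)$, $R\ge0$ and $\delta>0$ satisfy
$$R+4\delta\le\inf_{W\in\mathcal W}\chi(p,W).$$
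Then for every $l\in\mathbb N$ there is a projective $(l,\lceil e^{lR}\rceil)$-code with
$$\sup_{W\in\mathcal W}\ \max_m\ e_m(W^{\otimes l})\le 8\,(l+1)^{2|\mathbf X|d^2}\,e^{-l\delta^2/(8d)}.$$

In Section 6 we use this bound to recover the result of [3], which is Theorem 2 of [7].

**Theorem 3 (Ahlswede dichotomy).** Let $\mathcal A$ be an AVcqC with finitely many states. Then:

1. $\overline C_{A,r}(\mathcal A)=\overline C_C(\operatorname{conv}(\mathcal A))$.
2. If $\overline C_{A,d}(\mathcal A)>0$, then $\overline C_{A,d}(\mathcal A)=\overline C_{A,r}(\mathcal A)$.

## 5 Compound cq-channels

Lemma 1 constructs the code for one use of finitely many channels. Lemma 2 reduces an arbitrary set to polynomially many of its members. Lemma 3 is the scalar estimate behind the exponential decay. Together they give Theorem 2. The converse is Lemma 4.

**Lemma 1.** Let $V_1,\dots,V_N\in CQ(\mathbf Y,\mathcal K)$, with $\mathbf Y$ finite and $\dim\mathcal K<\infty$. Let $Y$ be a random variable with values in $\mathbf Y$, and let $\gamma>0$. Put
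$$\tau:=\sum_{t=1}^N\mathbb E\,V_t(Y),\qquad \alpha(\rho):=\sum_{(\lambda,v)}\lambda\,\big\langle v,\{\tau>\lambda/\gamma\}v\big\rangle,$$
where the second sum runs over the eigenpairs of the state $\rho$. Then for every $M$ there are $y_1,\dots,y_M\in\mathbf Y$ and mutually orthogonal projections $D_1,\dots,D_M$ such that, for all $m\in[M]$,
$$\sum_{t=1}^N\operatorname{tr}\big(V_t(y_m)(\mathbb 1-D_m)\big)\le\frac{(m-1)N}{\gamma}+\sum_{t=1}^N\mathbb E\,\alpha(V_t(Y)).\tag{1}$$

*Proof.* Attach to each $y\in\mathbf Y$ the vectors
$$u:=\{\tau\le\lambda/\gamma\}\,v,$$
one for every eigenpair $(\lambda,v)$ of each of the states $V_1(y),\dots,V_N(y)$. Given $y_1,\dots,y_m$, let $Q_m$ project onto the span of all vectors attached to them, and let $Q_0:=0$. These projections increase with $m$. Hence the differences $D_m:=Q_m-Q_{m-1}$ are mutually orthogonal projections, and
$$\mathbb 1-D_m=Q_{m-1}+(\mathbb 1-Q_m).\tag{2}$$

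Let $(\lambda,v)$ be an eigenpair of $V_t(y_m)$. Its vector $u$ lies in the range of $Q_m$, so
$$\|(\mathbb 1-Q_m)v\|^2\le\|v-u\|^2=\big\langle v,\{\tau>\lambda/\gamma\}v\big\rangle.$$
Multiplying by $\lambda$ and summing gives
$$\operatorname{tr}\big(V_t(y_m)(\mathbb 1-Q_m)\big)\le\alpha(V_t(y_m)).\tag{3}$$

Next, list the vectors attached to $y_1,\dots,y_{m-1}$ as $u_1,u_2,\dots$, ordered so that the corresponding eigenvalues satisfy $\lambda_1\le\lambda_2\le\cdots$. Apply Gram–Schmidt to this list, setting $g_j:=0$ when $u_j$ lies in the span of its predecessors. Then $Q_{m-1}=\sum_j|g_j\rangle\langle g_j|$. All of $u_1,\dots,u_j$ lie in the range of $\{\tau\le\lambda_j/\gamma\}$, and hence so does $g_j$. Since the $\lambda_j$ are the eigenvalues of $(m-1)N$ states,
$$\operatorname{tr}(\tau Q_{m-1})=\sum_j\langle g_j,\tau g_j\rangle\le\sum_j\frac{\lambda_j}{\gamma}=\frac{(m-1)N}{\gamma}.\tag{4}$$

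Now choose the codewords successively, taking $y_m$ to minimize
$$F_m(y):=\sum_{t=1}^N\Big[\operatorname{tr}\big(V_t(y)Q_{m-1}\big)+\alpha(V_t(y))\Big].$$
By (2) and (3), the left side of (1) is at most $F_m(y_m)\le\mathbb E\,F_m(Y)$. By (4), this expectation is at most the right side of (1). ∎

**Lemma 2.** For every compound cq-channel $\mathcal W\subset CQ(\mathbf X,\mathcal H)$ and every $l\in\mathbb N$, there are $W_1,\dots,W_N\in\mathcal W$ with $N\le(l+1)^{|\mathbf X|d^2}$ such that
$$W^{\otimes l}(x^l)\le2\sum_{t=1}^NW_t^{\otimes l}(x^l)\qquad\text{for all }W\in\mathcal W,\ x^l\in\mathbf X^l.\tag{5}$$

*Proof.* Regard $W^{\otimes l}$ as the vector of all matrix entries of all its outputs. Each coordinate is a fixed monomial of degree $l$ in the $|\mathbf X|d^2$ entries of $W$. There are at most $(l+1)^{|\mathbf X|d^2}$ such monomials. This number therefore bounds the dimension $N$ of the complex span of $\{W^{\otimes l}:W\in\mathcal W\}$.

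Identify this span with $\mathbb C^N$. The function $|\det(W_1^{\otimes l},\dots,W_N^{\otimes l})|$ on $\mathcal W^N$ is bounded and not identically zero. Choose $W_1,\dots,W_N$ at which it exceeds half its supremum. By Cramer's rule, every $W\in\mathcal W$ satisfies
$$W^{\otimes l}=\sum_{t=1}^Nc_tW_t^{\otimes l}\qquad\text{with }|c_t|\le2.$$
Evaluate at $x^l$ and take Hermitian parts, which replaces $c_t$ by $\operatorname{Re}c_t\le2$. As $W_t^{\otimes l}(x^l)\ge0$, we obtain (5). ∎

**Lemma 3.** For every state $\rho$ on $\mathcal H$ and every real $\beta$ with $|\beta|\le\frac12$,
$$\operatorname{tr}\rho^{1-\beta}\le1+\beta S(\rho)+2d\beta^2.$$

*Proof.* Let $0<\lambda\le1$. On $[-\frac12,\frac12]$, the second derivative of $\beta\mapsto\lambda^{1-\beta}$ is at most $\sqrt\lambda\,(\log\lambda)^2\le16/e^2<4$. Taylor's theorem gives
$$\lambda^{1-\beta}\le\lambda-\beta\lambda\log\lambda+2\beta^2.$$
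Sum over the nonzero eigenvalues of $\rho$. ∎

*Proof of Theorem 2.* Take $W_1,\dots,W_N$ from Lemma 2. Apply Lemma 1 with
$$V_t:=W_t^{\otimes l},\qquad Y\sim p^{\otimes l},\qquad M:=\lceil e^{lR}\rceil,\qquad\gamma:=e^{l(R+\delta)}.$$
The first term on the right of (1) is then at most $Ne^{-l\delta}$. To bound the others, put
$$\beta:=\frac{\delta}{4d},\qquad c:=\beta\delta-2d\beta^2=\frac{\delta^2}{8d}.$$
Since $4\delta\le\log d$, we have $\beta\le\frac12$ and $c\le\delta$.

Fix $t$. Write $h:=\sum_xp(x)S(W_t(x))$ and $H:=S(\overline W_t)$, so that $H-h\ge R+4\delta$. Set
$$\sigma:=\mathbb E\,V_t(Y)=\overline W_t^{\otimes l},\qquad a:=e^{-l(h+\delta)},\qquad b:=e^{-l(H-\delta)},\qquad G:=\{\tau>a/\gamma\}.$$
An eigenpair with $\lambda<a$ contributes at most $\lambda\le a^\beta\lambda^{1-\beta}$ to $\alpha$. An eigenpair with $\lambda\ge a$ contributes at most $\lambda\langle v,Gv\rangle$. Therefore
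$$\mathbb E\,\alpha(V_t(Y))\le a^\beta\,\mathbb E\operatorname{tr}V_t(Y)^{1-\beta}+\operatorname{tr}(\sigma G).$$
Comparing each eigenvalue of $\sigma$ with $b$ shows that $\sigma\le b^{-\beta}\sigma^{1+\beta}+b\mathbb 1$. Also $\operatorname{tr}G\le N\gamma/a$, because $\operatorname{tr}\tau=N$. Hence
$$\mathbb E\,\alpha(V_t(Y))\le a^\beta\,\mathbb E\operatorname{tr}V_t(Y)^{1-\beta}+b^{-\beta}\operatorname{tr}\sigma^{1+\beta}+\frac{N\gamma b}{a}.\tag{6}$$

Both traces factorize over the $l$ positions. By Lemma 3 and $1+z\le e^z$, the first two terms of (6) are
$$a^\beta\Big(\sum_xp(x)\operatorname{tr}W_t(x)^{1-\beta}\Big)^l\le a^\beta e^{l(\beta h+2d\beta^2)}=e^{-lc}$$
and
$$b^{-\beta}\Big(\operatorname{tr}\overline W_t^{\,1+\beta}\Big)^l\le b^{-\beta}e^{l(-\beta H+2d\beta^2)}=e^{-lc}.$$
The third term equals $Ne^{l(R+3\delta+h-H)}\le Ne^{-l\delta}$.

Thus the right side of (1) is at most $N(N+3)e^{-lc}\le4N^2e^{-lc}$. By (5), for every $W\in\mathcal W$ and every $m$,
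$$e_m(W^{\otimes l})\le2\sum_{t=1}^Ne_m(W_t^{\otimes l})\le8N^2e^{-lc}.$$
The bound on $N$ completes the proof. ∎

For the converse we use three textbook inequalities, in which $I$ denotes mutual information.

- *Fano's inequality* [9]. If $J$ is uniform on $[M]$, $J'$ takes values in $[M]$ and $\Pr(J'\ne J)\le\varepsilon$, then $I(J;J')\ge(1-\varepsilon)\log M-\log2$.
- *Holevo's bound* [15]. If $\rho_1,\dots,\rho_M$ are states and $J'$ is the outcome of a fixed measurement on $\rho_J$, then $I(J;J')\le S(\mathbb E\rho_J)-\mathbb E\,S(\rho_J)$.
- *Subadditivity.* The entropy of a state on $\mathcal H^{\otimes l}$ is at most the sum of the entropies of its $l$ marginals, with equality for product states.

**Lemma 4.** Given an $(l,M)$-code, let $\bar p$ be the empirical distribution of the $lM$ letters in its codewords. Then for every $W\in CQ(\mathbf X,\mathcal H)$,
$$\big(1-\bar e(W^{\otimes l})\big)\log M\le l\,\chi(\bar p,W)+\log2.$$

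*Proof.* Add $\mathbb 1-\sum_mD_m$ to $D_1$, which does not increase the error. Let $J$ be a uniform message, let $\rho_J:=W^{\otimes l}(x_J^l)$, and let $J'$ be the decoded message. Denote by $p_i$ the distribution of the $i$-th letter of $x_J^l$, so that $\bar p=\frac1l\sum_ip_i$. Holevo's bound, subadditivity and concavity give, in this order,
$$I(J;J')\le S(\mathbb E\rho_J)-\mathbb E\,S(\rho_J)\le\sum_{i=1}^l\chi(p_i,W)\le l\,\chi(\bar p,W).$$
Now apply Fano's inequality. ∎

*Proof of Theorem 1.* Let $C:=\max_p\inf_{W\in\mathcal W}\chi(p,W)$. Theorem 2, applied to a maximizing $p$ and every $R\in[0,C)$, gives $C_C(\mathcal W)\ge C$. If $C=0$, this inequality is trivial.

Conversely, consider $(l,M_l)$-codes whose average error is at most $\varepsilon_l\to0$ on all of $\mathcal W$. The distribution $\bar p$ in Lemma 4 does not depend on $W$. We may therefore take the infimum over $W\in\mathcal W$ and obtain
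$$(1-\varepsilon_l)\log M_l\le lC+\log2.$$
Hence $C\le C_C(\mathcal W)\le\overline C_C(\mathcal W)\le C$. ∎

*Remark 1.* The exponent in Theorem 2 has not been optimized. It depends only on $d$ and on the gap $\delta$, and no lower bound on the eigenvalues of the outputs is required. One may take for $\mathcal W$ the set of all channels with $\chi(p,W)\ge R+4\delta$, provided it is nonempty. For given $\mathbf X$, $\mathcal H$ and $l$, the code then depends only on $p$, $R$ and $\delta$.

## 6 Arbitrarily varying cq-channels

As in [7], we pass from compound to arbitrarily varying channels by Ahlswede's robustification [2] and elimination [1] techniques. The link between the two models is the identity
$$\bar e(A_q^{\otimes l})=\sum_{s^l\in\mathbf S^l}q^{\otimes l}(s^l)\,\bar e(A_{s^l}),\tag{7}$$
which holds for every code and every $q\in\mathfrak P(\mathbf S)$.

*Proof of Theorem 3, part 1.* Let $0\le R<\overline C_C(\operatorname{conv}(\mathcal A))$. Theorems 1 and 2 provide codes of rate at least $R$ with $\bar e(A_q^{\otimes l})\le\varepsilon_l$ for all $q$, where $\varepsilon_l$ decays exponentially.

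Fix $s^l$ and let $q$ be its empirical distribution. The measure $q^{\otimes l}$ is constant on the set of rearrangements of $s^l$ and gives this set mass at least $(l+1)^{-|\mathbf S|}$ [9, Chapter 2]. By (7), the mean of $\bar e$ over these rearrangements is at most $(l+1)^{|\mathbf S|}\varepsilon_l$, which tends to zero. This mean is the expected error on $A_{s^l}$ when one uniformly random permutation of the positions is applied to all codewords and decoding operators. So $R$ is achievable with random codes.

Conversely, suppose a random $(l,M)$-code has error at most $\varepsilon$. By (7), $\mathbb E\,\bar e(A_q^{\otimes l})\le\varepsilon$ for every $q$. Taking expectations in Lemma 4 and using concavity gives
$$(1-\varepsilon)\log M\le l\,\chi(\mathbb E\bar p,A_q)+\log2.$$
Take the infimum over $q$ and apply Theorem 1. ∎

*Proof of Theorem 3, part 2.* Clearly $\overline C_{A,d}(\mathcal A)\le\overline C_{A,r}(\mathcal A)$. Let $R$ be achievable with random codes, and split the blocklength as $n=k+l$ with $k:=\lceil\sqrt n\rceil$. Since $\overline C_{A,d}(\mathcal A)>0$, for large $n$ there are deterministic $(k,K)$-codes $(z_j^k,E_j)_{j\in[K]}$ with $K\ge l^2$ and error $\eta_k\to0$.

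Take random $(l,M_l)$-codes that achieve $R$ with error $\varepsilon_l\to0$, and draw $K$ independent samples. Hoeffding's inequality [14] states that the mean of $K$ independent $[0,1]$-valued variables exceeds its expectation by more than $\theta$ with probability at most $e^{-2K\theta^2}$. Choose $\theta:=l^{-1/4}$. For large $l$ we have $|\mathbf S|^le^{-2l^{3/2}}<1$. By the union bound, there are therefore codes $(x_{j,m}^l,D_{j,m})_{m\in[M_l]}$, $j\in[K]$, whose average errors have mean at most $\varepsilon_l+l^{-1/4}$ for every $s^l$.

Form the deterministic $(n,KM_l)$-code with words $(z_j^k,x_{j,m}^l)$ and decoding operators $E_j\otimes D_{j,m}$. Because
$$\mathbb 1-E_j\otimes D_{j,m}\le(\mathbb 1-E_j)\otimes\mathbb 1+\mathbb 1\otimes(\mathbb 1-D_{j,m}),$$
its average error is at most $\eta_k+\varepsilon_l+l^{-1/4}$ for every state sequence. Since $l/n\to1$, these codes achieve $R$. ∎
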